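# Comparing Enrollment Channels of Physical Identifiers: A Duality Between the Degraded and Less Noisy Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one-way secret-key agreement from a hidden identifier, the degraded and less noisy orders have been used to classify authentication channels. We ask when one *enrollment* channel is at least as good as another for a whole class of authentication channels. For memoryless sources and channels on finite alphabets, the two orders turn out to be dual. An enrollment channel has at least the key capacity of another for all degraded authentication channels if and only if it is less noisy. It does so for all less noisy authentication channels if and only if the other is a degraded version of it. We also prove that the key capacity of a fixed authentication channel is monotone in the less noisy order of enrollment channels only when that channel is degraded or its key capacity is always zero. When privacy leakage is counted, degraded authentication channels already force degradation of the enrollment channels. If the eavesdropper has no measurement, comparison of key–leakage regions forces degradation for binary identifiers and for no larger alphabet.

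## I. Introduction

A device equipped with a physical unclonable function regenerates its secret key from noisy measurements. At enrollment, an encoder observes the identifier through an *enrollment channel* (EC) and publishes helper data. Later, a decoder and an eavesdropper (Eve) observe the identifier through an *authentication channel* (AC). The designer chooses the enrollment equipment once, whereas the AC depends on where the device is deployed.

### A. Related Work

The trade-off between key rate and privacy leakage was found in [2], [3], building on [6]. Noisy enrollment was introduced in [4] and combined with a measurement at Eve in [5]. Yachongka, Yagi, and Ochiai [1] showed that one auxiliary random variable suffices for degraded and less noisy ACs. They also illustrated the cost of enrollment noise for Gaussian channels.

Degradation was characterized through convex functions by Blackwell [7]. The less noisy order of Körner and Marton [8] is strictly weaker, and was characterized by concavity in [9] and by $\chi^2$-divergence in [10]. The closest earlier result is that of Buscemi [11], who showed that the less noisy order becomes degradation when Shannon entropy is replaced by min-entropy. Comparison with an erasure channel in the two orders gives the relative-entropy contraction coefficient [12] and the Doeblin coefficient [13]. Key capacity is known to be monotone in the less noisy order of *Eve's* channel [14, Proposition 1], a fact recently used in [15].

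### B. Motivations

Degraded and less noisy ACs share the same rate expressions in [1], which suggests that a designer need not distinguish them. It is also natural to expect that a less noisy EC gives a longer key. We show that both expectations fail and determine exactly where.

### C. Summary of Contributions

- Each of the two orders, imposed on the AC, induces the other on ECs (Theorem 2). This characterizes degradation by Shannon mutual information alone, and it gives the exact worst-case ratio of two key capacities over either class (Corollary 1).
- Among all ACs, we find those for which a less noisy EC never lowers the key capacity (Theorem 3).
- Inclusion of the capacity regions for all degraded ACs is equivalent to degradation of the ECs (Theorem 4).
- Without Eve's measurement, inclusion of the key–leakage regions for all main channels is equivalent to degradation exactly when the identifier is binary (Theorem 5).

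### D. Modeling Assumptions

The identifier is i.i.d. with a fixed distribution $P$ of full support on a finite set $\mathcal X$, where $|\mathcal X|\ge2$. Channels are memoryless. Their output alphabets are finite, but no common bound is placed on their sizes. Eve is passive, and public communication is one-way.

### E. Notation and Organization

A channel with input $X$ is denoted by its output variable, so $X$ also denotes the noiseless channel. We write $A^{[t]}$ for the channel that outputs $A$ with probability $t$ and an erasure symbol otherwise. Logarithms are natural, $(a)_+=\max\{a,0\}$, and $\nu[f]=\int f\,d\nu$.

Section II describes the model, Section III states the results, and Section IV gives examples. Section V concludes, and the appendices contain the proofs.

## II. System Models and Problem Formulations

### A. System Models

Let $A$ be the EC and $(Y,Z)$ the AC, with $A-X-(Y,Z)$ a Markov chain. In the generated-secret model, the encoder maps $A^n$ to a key $S$ and helper data $J$. In the chosen-secret model, it receives an independent uniform key and outputs only $J$. The decoder estimates $S$ from $(J,Y^n)$, and Eve sees $(J,Z^n)$.

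### B. Problem Formulations

**Definition 1.** A tuple $(R_S,R_J,R_L)\in\mathbb R_+^3$ is achievable if there are codes such that, as $n\to\infty$:

- the error probability, $I(S;J,Z^n)$, and $(\log|\mathcal S|-H(S))/n$ vanish;
- the key rate is at least $R_S$, the rate of $J$ is at most $R_J$, and $I(X^n;J,Z^n)/n$ is at most $R_L$.

The closures of the achievable sets in the two models are $\mathcal R_G(A)$ and $\mathcal R_C(A)$. Their common projection onto $(R_S,R_L)$ is the *key–leakage region* $\mathcal P(A)$. The largest $R_S$ is the *key capacity* $C(A)$. All of these depend on the AC.

**Definition 2.** We write $A\succeq_{\rm d}B$ if the channel $B$ equals $A$ followed by some channel. We write $A\succeq_{\rm ln}B$ if $I(W;A)\ge I(W;B)$ for every joint distribution of an auxiliary variable $W$ and the channel input. An AC is *degraded* if $Y\succeq_{\rm d}Z$, and *less noisy* if $Y\succeq_{\rm ln}Z$.

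### C. The Known Capacity Regions

**Theorem 1** ([5, Theorems 3 and 4], [1, Theorems 1–3]). *The region $\mathcal R_G(A)$ consists of the tuples satisfying*

$$
\begin{aligned}
R_S&\le I(U;Y|V)-I(U;Z|V),\\
R_J&\ge I(U;A|Y),\\
R_L&\ge I(X;U,Y)-I(X;Y|V)+I(X;Z|V)
\end{aligned}\tag{1}
$$

*for some $V-U-A-X-(Y,Z)$. For $\mathcal R_C(A)$, the first right-hand side is added to the second. The alphabets of $U$ and $V$ may be bounded in terms of that of $A$. For a less noisy AC, $V$ may be taken constant.*

For a less noisy AC, $\mathcal P(A)$ is therefore described by

$$R_S\le I(U;Y)-I(U;Z),\qquad R_L\ge I(U;X)-I(U;Y)+I(X;Z),\tag{2}$$

where $A\succeq_{\rm d}U$. The key rate is largest at $U=A$, so

$$C(A)=I(A;Y)-I(A;Z).\tag{3}$$

## III. Statement of Main Results

**Theorem 2.** *For any two ECs $A$ and $B$:*

*(a) $C(A)\ge C(B)$ for every degraded AC if and only if $A\succeq_{\rm ln}B$.*

*(b) $C(A)\ge C(B)$ for every less noisy AC if and only if $A\succeq_{\rm d}B$.*

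The proof is in Appendix B. Part (a) is a short consequence of [9], and part (b) is the new half.

**Remark 1.** By (3), the theorem concerns the symmetric inequality

$$I(A;Y)+I(B;Z)\ge I(A;Z)+I(B;Y),\qquad (A,B)-X-(Y,Z).\tag{4}$$

Each order consists precisely of the pairs that satisfy (4) against every pair of the other order.

**Corollary 1.** *The least $\rho\ge0$ such that $C(B)\le\rho\,C(A)$ for all less noisy ACs is*

$$\inf\{s/t:\ s\in[0,1],\ t\in(0,1],\ A^{[s]}\succeq_{\rm d}B^{[t]}\},\tag{5}$$

*and no finite $\rho$ exists if this set is empty. For degraded ACs, the same holds with $\succeq_{\rm ln}$ in (5). In particular, over ACs with $C(X)>0$,*

$$\sup_{\text{degraded}}\frac{C(A)}{C(X)}=\eta_{\rm KL}(A),\qquad
\sup_{\text{less noisy}}\frac{C(A)}{C(X)}=1-\sum_a\min_xP_{A|X}(a|x),\tag{6}$$

*where $\eta_{\rm KL}(A)$ is the contraction coefficient of $A$ for relative entropy.*

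Equation (6) gives the largest fraction of the noiseless-enrollment key capacity that can survive the enrollment noise.

We next fix an arbitrary AC. Formula (3) no longer applies, and both auxiliary variables must be handled.

**Theorem 3.** *For any AC $(Y,Z)$, the following are equivalent.*

*(a) $C(A)\ge C(B)$ for all ECs with $A\succeq_{\rm ln}B$.*

*(b) Either $Y\succeq_{\rm d}Z$, or $Z\succeq_{\rm ln}Y$. In the latter case, $C(A)=0$ for every $A$.*

The proof is in Appendix C. The last two theorems, proved in Appendices D and E, take privacy leakage into account.

**Theorem 4.** *For any two ECs $A$ and $B$, the following are equivalent.*

*(a) $A\succeq_{\rm d}B$.*

*(b) $\mathcal R_G(B)\subseteq\mathcal R_G(A)$ and $\mathcal R_C(B)\subseteq\mathcal R_C(A)$ for every AC.*

*(c) $\mathcal P(B)\subseteq\mathcal P(A)$ for every AC satisfying $X-Y-Z$.*

**Theorem 5.** *Let $Z$ be constant.*

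*(a) If $|\mathcal X|=2$ and $\mathcal P(B)\subseteq\mathcal P(A)$ for every $Y$, then $A\succeq_{\rm d}B$.*

*(b) If $|\mathcal X|\ge3$, there are ECs with $A\not\succeq_{\rm d}B$ such that $\mathcal P(B)\subseteq\mathcal P(A)$ for every $Y$.*

## IV. Examples

Throughout this section, $X$ is a uniform bit and BSC$(p)$ is the binary symmetric channel.

### A. A Less Noisy Enrollment With a Shorter Key

Let $Y=\mathrm{BSC}(1/3)$ and $Z=\mathrm{BSC}(1/4)^{[3/8]}$. With $H_b$ the binary entropy, put $\varphi(s)=\log2-H_b((1-s)/2)$ and $F(s)=\varphi(s/3)-\frac38\varphi(s/2)$. Then

$$F''(s)=\frac{5(1-s^2)}{8(9-s^2)(4-s^2)}.$$

This is nonnegative on $[-1,1]$, so the AC is less noisy by [9]. It is strictly decreasing on $[0,1]$, and hence so is $F(a)/a^2=\int_0^1(1-\tau)F''(a\tau)\,d\tau$.

For $0<a<1$, take $A=X^{[a^2]}$ and $B=\mathrm{BSC}((1-a)/2)$. Since $\eta_{\rm KL}(B)=a^2$, we have $A\succeq_{\rm ln}B$. Nevertheless,

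$$C(B)=F(a)>a^2F(1)=C(A).$$

At $a=1/2$, the noisier EC gives about 11% more key. By (6), the supremum of $C(B)/C(A)$ is $1$ over degraded ACs and $1/a$ over less noisy ACs.

### B. An Unbounded Ratio

Now use $A=\mathrm{BSC}(1/3)$ and $B=\mathrm{BSC}(1/4)^{[3/8]}$ as ECs. We have just seen that $A\succeq_{\rm ln}B$. Every $B^{[t]}$ with $t>0$ has an output with likelihood ratio $3$, while no degraded version of $A$ has one above $2$. The set in (5) is therefore empty, and no finite $\rho$ gives $C(B)\le\rho\,C(A)$ for all less noisy ACs.

### C. An Erasure Main Channel

Consider the AC of [1, Section IV-A]: an erasure channel with erasure probability $q<1$ to the decoder, and BSC$(\epsilon)$ with $0<\epsilon<1/2$ to Eve. It is less noisy for $q\le4\epsilon(1-\epsilon)$ and degraded exactly for $q\le2\epsilon$. Eve's channel is never the less noisy one. By Theorem 3, the key capacity is monotone in the less noisy order of ECs exactly when $q\le2\epsilon$.

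## V. Conclusion

Degraded and less noisy ACs have the same capacity formulas, but their key capacities rank ECs by different orders. Our separating constructions use very noisy channels, and we have not bounded their alphabet sizes or the resulting rate gaps. We also leave open whether Theorem 5(b) remains true when the storage rate is included.

## Appendix A: Preliminary Lemmas

We describe channels by their posterior distributions, as in [7], [16]. Equip

$$\mathcal H=\Big\{w\in\mathbb R^{\mathcal X}:\sum_xP(x)w(x)=0\Big\}$$

with the inner product $s\cdot w=\sum_xP(x)s(x)w(x)$. The map $w\mapsto P(1+w)$ identifies $\mathcal D=\{w\in\mathcal H:w\ge-1\}$ with the probability simplex. Its vertices are denoted by $e_x$, and $0$ is an interior point.

The *score* of a channel $A$ is the random vector $\xi_A=P_{X|A}(\cdot|A)/P-1\in\mathcal D$. Its law $\mu_A$ has mean zero. Conversely, every finitely supported mean-zero law $\mu$ on $\mathcal D$ is the score law of the channel $P_{A|X}(s|x)=\mu(s)(1+s(x))$. If $U-A-X$, then $\xi_U=\mathbb E[\xi_A|U]$. Also, $A^{[t]}$ has score law $t\mu_A+(1-t)\delta_0$.

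Let $\psi(t)=(1+t)\log(1+t)-t$, and define

$$\Phi_\nu(w)=\int\psi(s\cdot w)\,d\nu(s),\qquad \Phi_A=\Phi_{\mu_A}.$$

These functions and their gradients vanish at $0$. For $A-X-Y$, the ratio $P_{AY}/(P_AP_Y)$ equals $1+\xi_A\cdot\xi_Y$. Hence

$$I(A;Y)=\mathbb E\,\Phi_A(\xi_Y)=\mathbb E\,\Phi_Y(\xi_A).\tag{7}$$

The second derivative in direction $u$ at an interior point $w$ is

$$\Phi_\nu''(w)[u]=\int\frac{(s\cdot u)^2}{1+s\cdot w}\,d\nu(s).\tag{8}$$

Note that $1+s\cdot w\ge\min_x(1+s(x))$ for $s,w\in\mathcal D$. We use two known criteria.

- **Blackwell [7]:** $A\succeq_{\rm d}B$ if and only if $\mu_A[f]\ge\mu_B[f]$ for all convex $f$. It suffices to test maxima of finitely many affine functions.
- **Van Dijk [9]:** $A\succeq_{\rm ln}B$ if and only if $\Phi_A-\Phi_B$ is convex on $\mathcal D$. Indeed, $-\Phi_A(w)$ is the mutual information across $A$ at input $P(1+w)$, up to an affine term.

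We also use a *merging construction*. Given $w_0,w_1\in\mathcal D$ with midpoint $m$, and a small $\varepsilon>0$, let $W$ have scores $w_0$, $w_1$, $-\varepsilon m/(1-\varepsilon)$ with probabilities $\varepsilon/2$, $\varepsilon/2$, $1-\varepsilon$. Let $W'$ merge the first two outputs. Then, for every $f$,

$$\mu_W[f]-\mu_{W'}[f]=\varepsilon\big(\tfrac12f(w_0)+\tfrac12f(w_1)-f(m)\big).\tag{9}$$

Let $\mathcal L\subseteq\mathcal H$ be a subspace with orthogonal projection $\pi$. Let $\mathcal L_r$ be its closed ball of radius $r$, with $r>0$ small enough that $\mathcal L_r\subset\operatorname{int}\mathcal D$. Denote by $\mathcal M(\mathcal L_r)$ the vector space of finitely supported signed measures on $\mathcal L_r$ with zero total mass and zero first moment.

Every $\sigma\in\mathcal M(\mathcal L_r)$ is a positive multiple of some $\mu_A-\mu_B$ with scores in $\mathcal L_r$. To see this, note that its positive and negative parts have the same mass and barycenter. Add to both an atom of that mass at minus the barycenter, and normalize.

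**Lemma 1.** *Let $f$ be a polynomial on $\mathcal L$ with $f(0)=0$ and $\nabla f(0)=0$. Then $f\circ\pi$ is a limit in $C^2(\mathcal D)$ of functions $\Phi_\sigma$ with $\sigma\in\mathcal M(\mathcal L_r)$.*

*Proof.* For $v\in\mathcal L$, $k\ge2$, and small $t>0$, the measure

$$\sigma_t=t^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj\delta_{jtv}$$

belongs to $\mathcal M(\mathcal L_r)$. The function $(t,w)\mapsto\psi(t\,v\cdot w)$ is smooth near $\{0\}\times\mathcal D$. Its finite differences therefore satisfy

$$\Phi_{\sigma_t}(w)\to\psi^{(k)}(0)(v\cdot w)^k=(-1)^k(k-2)!\,(v\cdot w)^k$$

in $C^2(\mathcal D)$ as $t\to0$. The $k$th powers of linear forms span the homogeneous polynomials of degree $k$. ∎

**Lemma 2.** *Suppose that $\mathbb Ef(\pi\xi_Y)<\mathbb Ef(\pi\xi_Z)$ for some convex $f:\mathcal L\to\mathbb R$. Then there are channels $A\succeq_{\rm ln}B$, with scores in $\mathcal L_r$, that violate (4).*

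*Proof.* Mollify $f$, add a small multiple of $|\cdot|^2$, and approximate the result in $C^2$ on $\pi(\mathcal D)$ by a polynomial. We may thus assume that $f$ is a polynomial with positive definite Hessian on $\pi(\mathcal D)$. Scores have mean zero, so we may also remove its affine part.

Choose $\Phi_\sigma$ close to $f\circ\pi$ by Lemma 1. It depends only on $\pi w$, and its Hessian is positive definite on $\mathcal L$, so it is convex. It also satisfies $\mathbb E\Phi_\sigma(\xi_Y)<\mathbb E\Phi_\sigma(\xi_Z)$. Write $\sigma=c(\mu_A-\mu_B)$ with $c>0$. Van Dijk's criterion gives $A\succeq_{\rm ln}B$, and (7) shows that (4) fails. ∎

## Appendix B: Proof of Theorem 2 and Corollary 1

*Part (a).* Put $g=\Phi_A-\Phi_B$. For a degraded AC, (3) and (7) give

$$C(A)-C(B)=\mu_Y[g]-\mu_Z[g].$$

If $g$ is convex, this is nonnegative by Blackwell's criterion. Otherwise, the continuous function $g$ violates midpoint convexity, and (9) makes the difference negative for $(Y,Z)=(W,W')$.

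*Part (b).* If $A\succeq_{\rm d}B$, then $U=B$ is admissible in (2), so $C(A)\ge C(B)$. Otherwise, $\mu_A[f]<\mu_B[f]$ for some convex $f$ on $\mathcal H$. Apply Lemma 2 with $\mathcal L=\mathcal H$ and the two pairs interchanged. It gives $Y\succeq_{\rm ln}Z$ violating (4), which means $C(A)<C(B)$. ∎

*Proof of Corollary 1.* On both classes of ACs, (3) gives $C(A^{[s]})=sC(A)$. By Theorem 2, $tC(B)\le sC(A)$ holds throughout a class exactly when $A^{[s]}$ dominates $B^{[t]}$ in the opposite order. This proves (5) and its analogue.

For (6), apply the same equivalence to $X^{[s]}$ and $A$. It is known that $X^{[s]}\succeq_{\rm ln}A$ if and only if $s\ge\eta_{\rm KL}(A)$ [12, Proposition 15]. Likewise, $X^{[s]}\succeq_{\rm d}A$ if and only if $s\ge1-\sum_a\min_xP_{A|X}(a|x)$ [13, eq. (1)]. ∎

## Appendix C: Proof of Theorem 3

Put $F=\Phi_Y-\Phi_Z$. By (1) and (7),

$$C(A)=\max_{V-U-A}\big\{\mathbb EF(\xi_U)-\mathbb EF(\xi_V)\big\}.\tag{10}$$

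If $Z\succeq_{\rm ln}Y$, then $F$ is concave and $C\equiv0$. If $Y\succeq_{\rm d}Z$, Theorem 2(a) applies. Thus (b) implies (a).

Now assume (a). Using the local expansion familiar from [17], write

$$F(w)=Q(w)+O(|w|^3),$$

where $Q$ is a quadratic form. We distinguish three cases.

### A. The Form $Q$ Is Indefinite

We show that this case is impossible. Choose $v_1,v_2$ with $Q(av_1+bv_2)=a^2-b^2$. Let $\zeta=(\zeta_1,\zeta_2)$ be uniform on the vertices of an equilateral triangle, with mean zero and identity covariance. Rotate the triangle so that each coordinate takes three distinct values.

Write $\zeta_{iU}=\mathbb E[\zeta_i|U]$, and let

$$m=\max_{V-U-\zeta}\big\{\mathbb E(\zeta_{1U}-\zeta_{1V})^2-\mathbb E(\zeta_{2U}-\zeta_{2V})^2\big\}.$$

The maximum is taken under the cardinality bounds of Theorem 1, so it is attained. Clearly $m\le1$, and equality would require

$$\zeta_{1U}=\zeta_1,\qquad\zeta_{1V}=0,\qquad\zeta_{2U}=\zeta_{2V}.$$

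The first identity makes $\zeta$ a function of $U$. The third then gives $\zeta_2=\zeta_{2V}$, so $\zeta$ is a function of $V$. This contradicts the second. Hence $m<1$.

Fix $\theta$ with $m<\theta^2<1$. For small $r>0$, let $A_r$ have score $r(\zeta_1v_1+\zeta_2v_2)$, and let $B_r$ have score $\theta r\zeta_1v_1$. By (8), uniformly in $w$ and $u$,

$$\Phi_{A_r}''(w)[u]\ge(1-O(r))\,r^2(v_1\cdot u)^2,\qquad
\Phi_{B_r}''(w)[u]\le(1+O(r))\,\theta^2r^2(v_1\cdot u)^2.$$

Thus $A_r\succeq_{\rm ln}B_r$ for small $r$. However, (10) gives

$$C(A_r)=mr^2+O(r^3),\qquad C(B_r)\ge\theta^2r^2-O(r^3),$$

which contradicts (a).

### B. The Form $Q$ Is Negative Semidefinite

We show that $Z\succeq_{\rm ln}Y$. Otherwise, $F$ violates midpoint concavity at two interior points. Then (9) and (10) give a channel $W$ with interior scores and $C(W)>0$. By (8), $\Phi_W''(w)[u]\le K|u|^2$ for a constant $K$.

Let $\zeta$ be a finitely valued vector in $\mathcal H$ with mean zero and identity covariance, and let $A_r$ have score $r\zeta$. For small $r$, we have $\Phi_{A_r}''(w)[u]\ge r^2|u|^2/2$. Therefore $A_r\succeq_{\rm ln}W^{[t]}$ with $t=r^2/(2K)$.

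Letting both auxiliary variables reveal the erasure gives $C(W^{[t]})\ge tC(W)$, which is a positive multiple of $r^2$. On the other hand,

$$\mathbb EQ(\xi_U)-\mathbb EQ(\xi_V)=\mathbb EQ(\xi_U-\xi_V)\le0,$$

so $C(A_r)=O(r^3)$. This contradicts (a).

### C. The Form $Q$ Is Positive Semidefinite and Nonzero

We show that $Y\succeq_{\rm d}Z$. Take $v$ with $Q(v)>0$, and put $\mathcal L=\mathbb Rv$. For small $r$, the function $F$ is convex on the segment $\mathcal L_r$. By (10) and Jensen's inequality, (3) holds for all ECs with scores in $\mathcal L_r$. Assumption (a) and Lemma 2 now imply

$$\mathbb Ef(v\cdot\xi_Y)\ge\mathbb Ef(v\cdot\xi_Z)\quad\text{for all convex }f:\mathbb R\to\mathbb R.\tag{11}$$

The vectors with $Q(v)>0$ are dense, so (11) holds for every $v\in\mathcal H$.

For $s\in\mathcal D$, $w\in\operatorname{int}\mathcal D$, and $u\in\mathcal H$,

$$\frac{(s\cdot u)^2}{1+s\cdot w}=2\int_0^\infty\Big[\big(s\cdot(u-tw)-t\big)_++\big(s\cdot(-u-tw)-t\big)_+\Big]dt.$$

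Each term of the integrand is a convex function of one linear form in $s$. By (8) and (11), $F''(w)[u]\ge0$, so the AC is less noisy.

Formula (3) therefore holds for *all* ECs. A second application of Lemma 2, with $\mathcal L=\mathcal H$, gives $\mu_Y[f]\ge\mu_Z[f]$ for every convex $f$. Hence $Y\succeq_{\rm d}Z$. ∎

## Appendix D: Proof of Theorem 4

If $A\succeq_{\rm d}B$, any auxiliary variables for $B$ can be placed in a chain $V-U-B-A-X-(Y,Z)$. Then $I(U;A|Y)\le I(U;B|Y)$, and every other term of (1) is the same for the two ECs. Thus (a) implies (b), which implies (c) by projection.

Assume (c), and let $(Y_0,Z_0)$ be any less noisy AC. Using an independent fair bit $T$, define

$$(Y,Z)=\begin{cases}\big((0,X),\,(0,Z_0)\big),&T=0,\\ \big((1,Y_0),\,(1,Y_0)\big),&T=1.\end{cases}$$

Then $X-Y-Z$, and (2) becomes

$$R_S\le\tfrac12\big(I(U;X)-I(U;Z_0)\big),\qquad R_L\ge\tfrac12\big(I(U;X)-I(U;Y_0)\big)+I(X;Z).$$

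Subtracting and maximizing over $U$ gives

$$\max_{\mathcal P(A)}(R_S-R_L)=\tfrac12C_0(A)-I(X;Z),$$

where $C_0$ is the key capacity for $(Y_0,Z_0)$. Hence (c) implies $C_0(A)\ge C_0(B)$ for every less noisy AC, and Theorem 2(b) gives (a). ∎

## Appendix E: Proof of Theorem 5

With $Z$ constant, the corner of (2) belonging to $U$ is

$$(R_S,R_L)=\big(I(U;Y),\ I(U;X)-I(U;Y)\big).\tag{12}$$

### A. Binary Identifiers

Let $p_A=\Pr\{X=1|A\}$, and suppose $A\not\succeq_{\rm d}B$. A piecewise linear convex function on the line is an affine function plus a nonnegative combination of functions $(p-\tau)_+$. Thus, as in [7], some $\tau$ satisfies

$$\mathbb E(p_B-\tau)_+>\mathbb E(p_A-\tau)_+.$$

The left side is unchanged if $B$ is replaced by $\mathbf 1\{p_B>\tau\}$. Pass this indicator through a BSC with small positive crossover probability. We obtain $U'$ with $B\succeq_{\rm d}U'$ and $A\not\succeq_{\rm d}U'$, whose posterior takes two values $0<p_0<p_1<1$.

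We next use a Chebyshev-system argument [18]. A dimension count gives a nonzero function

$$g(p)=\alpha(1+p)\log(1+p)-\beta p\log p-\gamma(1-p)\log(1-p)+a+bp$$

with double zeros at $p_0$ and $p_1$. By Rolle's theorem, $g''$ has two zeros $z_0<z_1$ in $(p_0,p_1)$. Its numerator has degree at most two and is not identically zero. After scaling,

$$g''(p)=-\frac{(p-z_0)(p-z_1)}{p(1-p)(1+p)}.$$

The residue at $-1$ shows that $\alpha>0$. The function $g$ is strictly concave on $[0,z_0]$ and $[z_1,1]$, and convex between them. Hence $g\le0$, with equality only at $p_0$ and $p_1$.

If $\mathbb Eg(p_U)=0$, then $p_U$ has the law of $p_{U'}$, because its mean is fixed. This is impossible when $A\succeq_{\rm d}U$. Under the cardinality bound of Theorem 1, compactness gives

$$\max_{U:\,A\succeq_{\rm d}U}\mathbb Eg(p_U)<0=\mathbb Eg(p_{U'}).\tag{13}$$

Fix $\omega>\max\{\beta,\gamma,0\}$. Up to affine terms, $\Phi_X$ equals $p\log p+(1-p)\log(1-p)$. As a function of the score $s$, the sum $g+\omega\Phi_X$ therefore equals $\sum_{j=1}^3c_j\psi(s\cdot w_j)$ plus an affine term, with all $c_j>0$. Here the $w_j$ are the scores of outputs with likelihoods proportional to $(1,2)$, $(0,1)$, and $(1,0)$.

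For large $\lambda$, let $Y$ have score $w_j$ with probability $c_j/\lambda$. Put the remaining mass at the point, of norm $O(1/\lambda)$, that makes the mean zero. By (7), uniformly in $U$,

$$\lambda I(U;Y)-\omega I(U;X)=\mathbb Eg(p_U)+\text{const}+O(1/\lambda).$$

The left side is $(\lambda-\omega)R_S-\omega R_L$ at the corner (12). For large $\lambda$, (13) shows that the corner of $U'$ lies in $\mathcal P(B)\setminus\mathcal P(A)$. ∎

### B. Larger Alphabets

Let $d=|\mathcal X|-1\ge2$. Say that $U$ *replaces* $U'$ if $\Phi_U\ge\Phi_{U'}$ on $\mathcal D$, with equality at every vertex. By (7), this implies $I(U;X)=I(U';X)$ and $I(U;Y)\ge I(U';Y)$ for all $Y$. By (12), it suffices to construct $A\not\succeq_{\rm d}B$ such that each auxiliary variable for $B$ is replaced by one for $A$.

*Step 1: A perturbation.* Define

$$g(w)=|w|^2\Big(1-\sum_xP(x)^2(1+w(x))^2\Big),\qquad m(w)=\min\{|w|^2,\ \min_x|w-e_x|\}.$$

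Then $g\ge cm$ on $\mathcal D$ for some $c>0$. Call $h\in C^2(\mathcal D)$ *pinned* if $h(0)=0$, $\nabla h(0)=0$, and $h(e_x)=0$ for all $x$. Pinned functions satisfy $|h|\le c'\|h\|_{C^2}\,m$ for a constant $c'$. Since $g$ is pinned, there is $\delta>0$ such that

$$h\text{ pinned and }\|h-g\|_{C^2}<\delta\quad\Longrightarrow\quad h\ge g/2.\tag{14}$$

Choose $r$ with $\mathcal H_r\subset\frac14\mathcal D$. By Lemma 1, the linear map $\sigma\mapsto(\Phi_\sigma(e_x))_x$ on $\mathcal M(\mathcal H_r)$ has dense range in $\mathbb R^{\mathcal X}$, so it is onto. Choose $\sigma_x$ with $\Phi_{\sigma_x}(e_{x'})=\mathbf 1\{x=x'\}$. Approximate $g$ by Lemma 1 and correct the vertex values with the $\sigma_x$. This gives $\sigma\in\mathcal M(\mathcal H_r)$ such that $\Phi_\sigma$ is pinned and $\|\Phi_\sigma-g\|_{C^2}<\delta$. Let $\mathcal T$ be the union of the supports of $\sigma$ and all the $\sigma_x$.

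The function $\Phi_\sigma$ vanishes at the vertices and is positive somewhere, so it is not convex. By (8), $\sigma[G]<0$ for a convex function of the form $G(s)=(s\cdot u)^2/(1+s\cdot w)$. Adding a small multiple of $|s|^2$, we may take $G$ strictly convex.

*Step 2: A rigid convex function.* This step follows the idea of Johansen [19] and Bronshtein [20] that extremal convex functions are dense in dimension at least two. We prove the version needed here.

For $t\in\mathcal T$, let $b_t=t$, and let $\ell_t$ be the affine function tangent to $G$ at $t$. For $x\in\mathcal X$, let $b_x$ be the negative multiple of $e_x$ with $b_x(x)=-3/4$, and put $\ell_x(s)=M(-s(x)-\frac12)$. All the points $b_i$ lie in $\operatorname{int}\mathcal D$. For large $M$, the following hold.

1. At each $b_i$, the function $\ell_i$ is strictly larger than all the others.
2. The difference $\max_x\ell_x-\max_t\ell_t$ is negative at $0$, positive on $\partial\mathcal D$, and strictly increasing along each ray from $0$.
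3. The function $G_0=\max_i\ell_i$ satisfies $\sigma[G_0]<0$.

These properties survive small changes of the $\ell_t$. The $\ell_x$ are affinely independent, and the space of affine functions has dimension $d+1\ge3$. We may therefore perturb the $\ell_t$ so that any four of the $\ell_i$ are affinely independent.

Define the cells $\mathcal C_i=\{s\in\mathcal D:\ell_i(s)=G_0(s)\}$. Call a cell *inner* if $i\in\mathcal T$, and call two cells *adjacent* if their intersection has dimension $d-1$. By property 2, the inner cells lie in $\operatorname{int}\mathcal D$, and their union is the closure of an open star-shaped set. They are thus connected under adjacency. Each $\mathcal C_x$ is adjacent to an inner cell, since all rays near the direction $b_x$ leave that union through $\mathcal C_x$.

We claim that

$$f\text{ affine on every cell}\quad\Longrightarrow\quad f=cG_0+\text{an affine function}.\tag{15}$$

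Let $f_i$ be the affine function agreeing with $f$ on $\mathcal C_i$. For adjacent cells, $f_i-f_j=c_{ij}(\ell_i-\ell_j)$ for a number $c_{ij}=c_{ji}$.

Take two facets $\mathcal C_i\cap\mathcal C_j$ and $\mathcal C_i\cap\mathcal C_k$ of an inner cell that meet in a $(d-2)$-dimensional face. By affine independence, exactly $\ell_i,\ell_j,\ell_k$ are maximal at a generic point of that face, and $\ell_j-\ell_i$ and $\ell_k-\ell_i$ have independent gradients. Hence $\mathcal C_j$ and $\mathcal C_k$ are also adjacent, and

$$c_{ij}(\ell_i-\ell_j)+c_{jk}(\ell_j-\ell_k)+c_{ki}(\ell_k-\ell_i)=0.$$

This forces $c_{ij}=c_{jk}=c_{ki}$. For $d\ge2$, the facets of a polytope are connected through its $(d-2)$-dimensional faces. All facets of all inner cells therefore carry one constant $c$. It follows that $f_i-c\ell_i$ does not depend on $i$, which proves (15).

*Step 3: The channels.* The origin is interior to the convex hull of the $b_x$. We can thus choose a channel $B$ whose scores are the $b_i$, each with positive probability. Split the mass at each $b_i$ among all vertices of $\mathcal C_i$, with positive weights and barycenter $b_i$. This defines a channel $A_0\succeq_{\rm d}B$ whose scores include every $e_x$.

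Let $\mathcal K\subset\operatorname{int}\mathcal D$ be the convex hull of the $b_i$. Let $\mathcal F$ be the set of convex $f:\mathcal D\to[0,\infty)$ with $f(0)=0$ and $\mu_{A_0}[f]=1$. Their vertex values are uniformly bounded. Hence these functions are uniformly bounded on $\mathcal D$ and uniformly Lipschitz on $\mathcal K$.

Every sequence in $\mathcal F$ has a subsequence converging uniformly on $\mathcal K$ and at the atoms of $\mu_{A_0}$. The pointwise upper limit of this subsequence lies in $\mathcal F$. Consequently, for probability measures $\nu$ on $\mathcal K$, the maximum

$$\kappa(\nu)=\max_{f\in\mathcal F}\nu[f]$$

is attained and is weakly continuous in $\nu$. Subtracting a supporting affine function at $0$ in Blackwell's criterion gives, for scores in $\mathcal K$ and $0<t\le1$,

$$A_0^{[t]}\succeq_{\rm d}U\iff\kappa(\mu_U)\le t.\tag{16}$$

Jensen's inequality gives $\mu_B[f]\le1$ on $\mathcal F$. Since $b_i$ is interior to $\mathcal C_i$, equality holds exactly when $f$ is affine on every cell. Thus $\kappa(\mu_B)=1$. By (15), each maximizer is $cG_0$ plus an affine function, with $c>0$.

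Let $\mathcal Q$ be the set of score laws of the auxiliary variables for $B$ under the cardinality bound of Theorem 1. It is compact, and

$$\kappa(\nu)<1\quad\text{for all }\nu\in\mathcal Q\setminus\{\mu_B\}.\tag{17}$$

Indeed, $\nu[f]\le\mu_B[f]\le1$ on $\mathcal F$, so $\kappa(\nu)=1$ would force $\nu[G_0]=\mu_B[G_0]$. By property 1, Jensen's inequality for $G_0$ is strict on every nontrivial mixture of the $b_i$. The auxiliary variable would then determine $B$, giving $\nu=\mu_B$.

For small $\varepsilon>0$, the measure $\mu_B+\varepsilon\sigma$ is a score law with positive mass at every $b_i$, and

$$\kappa(\mu_B+\varepsilon\sigma)<1.\tag{18}$$

Otherwise there would be $\varepsilon_n\downarrow0$ and $f_n\in\mathcal F$ with $\mu_B[f_n]+\varepsilon_n\sigma[f_n]\ge1$. A limit $f$ would satisfy $\mu_B[f]=1$ and $\sigma[f]\ge0$. But every maximizer has $\sigma[f]=c\,\sigma[G_0]<0$.

*Step 4: The replacement.* Fix $\varepsilon$ as in (18). For $\nu\in\mathcal Q$, put

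$$\nu^*=\mu_B+\varepsilon\sigma+\sum_x\big(\Phi_\nu(e_x)-\Phi_B(e_x)\big)\sigma_x.$$

The function $(\Phi_{\nu^*}-\Phi_\nu)/\varepsilon$ is pinned. Because $\psi(s\cdot w)$ is smooth on $\mathcal K\times\mathcal D$, this function tends to $\Phi_\sigma$ in $C^2(\mathcal D)$ as $\nu\to\mu_B$. Also, $\nu^*\to\mu_B+\varepsilon\sigma$.

By (14) and (18), there are an open neighborhood $\mathcal N$ of $\mu_B$ in $\mathcal Q$ and a number $t_1\in(0,1)$ with the following property. For every $\nu\in\mathcal N$, the measure $\nu^*$ is a score law that replaces $\nu$, and $\kappa(\nu^*)\le t_1$. On the compact set $\mathcal Q\setminus\mathcal N$, (17) gives $\kappa(\nu)\le t_2$ for some $t_2<1$, and there each $\nu$ replaces itself.

Set $A=A_0^{[t]}$ with $t=\max\{t_1,t_2\}$. By (16), all these replacements are degraded versions of $A$, so $\mathcal P(B)\subseteq\mathcal P(A)$ for every $Y$. Since $\kappa(\mu_B)=1>t$, we have $A\not\succeq_{\rm d}B$. ∎
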